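\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newtheorem{fact}{Fact}
\newcommand{\ham}{\mathrm{ham}}
\newcommand{\proc}[1]{\par\bigskip\noindent\fbox{\parbox{0.96\textwidth}{#1}}\par\bigskip}
\begin{document}

\title{Multiplication of 0-1 matrices via two-sided clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We consider the arithmetic product of two $n\times n$ 0-1 matrices $A$ and $B$, where the rows of $A$ form $\ell$ clusters of Hamming radius $\lambda_A$ and the columns of $B$ form $k$ clusters of Hamming radius $\lambda_B$. Jansson, Kowaluk, Lingas, and Persson compute this product deterministically in $O(n^2\min\{\ell+\lambda_A,k+\lambda_B\})$ time. We give a simple deterministic algorithm that takes no parameters and runs in time
\[
O\bigl(n^2+\ell nk+n(k\lambda_A+\ell\lambda_B+n\min\{\lambda_A,\lambda_B\})\log n\bigr).
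\]
Under the combinatorial Boolean matrix multiplication conjecture, its exponent is optimal among combinatorial algorithms for all polynomial values of the four parameters. With fast rectangular matrix multiplication, we obtain deterministic time $O(n^{2+\epsilon})$, for any fixed $\epsilon>0$, whenever $\ell,k\le n^{0.72}$ and $\lambda_A,\lambda_B\le n^{0.16}$. The matrix multiplication bounds in two recent preprints raise these thresholds to $n^{3/4}$ and $n^{1/4}$. Both algorithms need only cheap spanning forests rather than small radii, so they also improve on the randomized methods based on minimum spanning trees. When both matrices are clustered, we also improve the deterministic bounds for an approximate product and for the preprocessing for single-entry queries.
\end{abstract}

\section{Introduction}

The arithmetic product of two 0-1 matrices counts the witnesses of their Boolean product, and it yields all Hamming distances between two sets of binary vectors. For $n\times n$ matrices it can be computed in $O(n^{2.372})$ time by algebraic methods \cite{VXXZ}, and a recent preprint lowers the exponent to $9/4$ \cite{OAI}. It is conjectured that no combinatorial algorithm achieves an exponent below $3$, even for the Boolean product (see \cite{AV}). This motivates algorithms that exploit structure in the input, such as sparsity \cite{YZ} or similarity between rows or columns.

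Bj\"orklund and Lingas \cite{BL} proposed to follow a spanning tree of the rows of $A$, or of the columns of $B$, and to update inner products along its edges. Let $M_A$ and $M_B$ be the minimum Hamming costs of such trees. Their randomized algorithm takes $\tilde O(n^2+n\min\{M_A,M_B\})$ time. It was generalized to an extended Hamming distance in \cite{GL} and to arithmetic products in \cite{FJLL,KLP}, and it underlies recent algorithms for matrices of bounded VC-dimension \cite{ABM} and twin-width \cite{KLO}. For adjacency matrices from graph classes of VC density $\rho$, Bonnet et al.\ \cite{BDPST} gave a deterministic $O(n^{3-1/\rho})$-time algorithm.

Arslan and Chidri \cite{AC} replaced the tree by a clustering, and Jansson, Kowaluk, Lingas, and Persson \cite{JKLP} extended their approach to arithmetic products. Let $\lambda_A$ be the optimal radius of an $\ell$-center clustering of the rows of $A$, and let $\lambda_B$ be that of a $k$-center clustering of the columns of $B$. The exact product is computed in \cite{JKLP} deterministically in time
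\begin{equation}\label{eq:det}
O(n^2\min\{\ell+\lambda_A,\ k+\lambda_B\}),
\end{equation}
and with high probability in time
\begin{equation}\label{eq:rand}
O(n^2\log n+\ell nk+n^2(\lambda_A+\lambda_B)).
\end{equation}
The same article gives a deterministic $O(n^2k)$-time preprocessing that approximates every entry within $2\lambda_B$ and allows any entry to be computed exactly in $O(\lambda_B+1)$ time.

Both (\ref{eq:det}) and (\ref{eq:rand}) contain a radius multiplied by $n^2$. This term remains even if the cluster centers are multiplied by a fast algorithm. Hence neither bound is near-quadratic once both radii are polynomial in $n$, and the same holds for the spanning tree bound in the worst case.

\subsection{Our contributions}

Our algorithms are deterministic and use the structure of both matrices at once. Let $\mu_A$ be the minimum Hamming cost of a spanning forest of the rows of $A$ with at most $\ell$ trees. Define $\mu_B$ likewise for the columns of $B$ and $k$ trees. Then $\mu_A\le M_A$ and $\mu_A\le 2n\lambda_A$, so bounds in terms of $\mu_A,\mu_B$ can be compared with both lines of earlier work. Let $T(x,y,z)$ be the time needed for an $x\times y$ by $y\times z$ product. For $n\times n$ matrices and any fixed $\epsilon>0$, we prove the following.

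\begin{enumerate}
\item A simple combinatorial algorithm computes $AB$ in time
\[
O\bigl(n^2+\ell nk+(k\mu_A+\ell\mu_B+n\min\{\mu_A,\mu_B\})\log n\bigr)
\]
for all $\ell$ and $k$ simultaneously (Theorem~\ref{th:comb}). Up to a logarithmic factor, this implies (\ref{eq:det}), (\ref{eq:rand}), and the spanning tree bound. It can be polynomially smaller than all three. For $\ell=k=\lambda_A=\sqrt n$ and $\lambda_B=1$ it is $O(n^2\log n)$, while each of them can be of order $n^{2.5}$. Under the conjecture above, no combinatorial algorithm has a better exponent for any polynomial values of $\ell,k,\lambda_A,\lambda_B$ (Theorem~\ref{th:opt}).

\item If $s\in[n]$ satisfies $\mu_A,\mu_B\le ns$, then $AB$ can be computed in time
\[
O\bigl(n^\epsilon(T(n,s,n)+T(\ell,n,k)+k\mu_A+\ell\mu_B+\mu_A\mu_B/s)\bigr)
\]
(Theorem~\ref{th:fast}). This is $O(n^{2+\epsilon})$ for $\ell,k\le n^{0.72}$ and $\lambda_A,\lambda_B\le n^{0.16}$. With the preprints \cite{OAI,Uz}, it is $O(n^{2+\epsilon})$ for $\ell,k\le n^{3/4}$ and $\lambda_A,\lambda_B\le n^{1/4}$. At these last values, (\ref{eq:det}), (\ref{eq:rand}), and dense multiplication have exponents $2.75$, $2.5$, and $2.25$, respectively. The time $O(n^{2+\epsilon})$ also suffices if $M_AM_B\le n^{2.32}$, or $M_AM_B\le n^{2.5}$ with \cite{Uz}.

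\item The error $2\lambda_B$ and the query time $O(\lambda_B+1)$ can be achieved after a preprocessing in $O(n^2+nk(\ell+\lambda_B+\lambda_A\log n))$ time, and never more than $O(n^2k)$ time (Theorem~\ref{th:query}). For any fixed $\delta>0$, all entries can be approximated within $\delta\max\{\lambda_A,\lambda_B\}$ in $O(n^{2+\epsilon})$ time, provided that $\ell,k\le\sqrt n$ and the radii are at most $n^{0.32}$, or $\sqrt n$ with \cite{Uz} (Theorem~\ref{th:app}).
\end{enumerate}

Theorems~\ref{th:comb} and~\ref{th:query} are proved for rectangular matrices. Theorem~\ref{th:query} also recovers (\ref{eq:det}) with no logarithmic loss. If $B$ is arbitrary, we do not improve the term $n^2\lambda_A$; by Theorem~\ref{th:opt}, a combinatorial algorithm is unlikely to do so by a polynomial factor.

\subsection{Techniques}

The first algorithm builds neither a clustering nor a tree. It halves the set of coordinates recursively and computes one inner product for each pair of distinct patterns on each interval. Patterns are named as by Karp, Miller, and Rosenberg \cite{KMR}. Sharing work between repeated patterns goes back to the Four Russians \cite{ADKF} and is also used for grammar-compressed matrices \cite{FMG}. What we add is the observation that every cheap spanning forest bounds the number of patterns, together with its use on both sides.

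The second algorithm takes differences along a forest, as in \cite{BL}, but in both matrices. This leaves a product of two sparse matrices, to which we apply the method of Yuster and Zwick \cite{YZ}. The main task is to find the forests deterministically within the time bound. We build a hierarchy of nets and compare points through expander-based sketches, an idea due to Indyk \cite{Ind}. Larger distances need longer sketches, but they occur in proportionally smaller nets. Hence each level of the hierarchy fits into a few thin matrix products.

For the third group of results we speed up Gonzalez's algorithm \cite{Gon} by longest common extension queries \cite{LV}. Such queries were used to find similar rows in \cite{BDPST}. Our approximate product uses the unique-neighbor property of expanders, as in sparse recovery \cite{BGIKS}.

\subsection{Article organization}

Section~2 collects definitions and known facts. Section~3 presents the combinatorial algorithm and its conditional optimality. Section~4 presents the algorithm based on rectangular multiplication. Section~5 treats single-entry queries and approximation, and Section~6 lists open problems.

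\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$. Logarithms are binary, and $\tilde O$ hides polylogarithmic factors. The model is the word RAM with words of logarithmic length. The Hamming distance between $x$ and $y$ is $\ham(x,y)$. Equal rows or columns with different indices count as different points.

Let $A$ and $B$ be 0-1 matrices of sizes $p\times q$ and $q\times r$, and let $\ell\in[p]$ and $k\in[r]$. As in \cite{JKLP}, $\lambda(A,\ell,row)$ is the least radius such that $\ell$ Hamming balls of this radius cover the rows of $A$. The \emph{cost} of a forest on points of $\{0,1\}^q$ is the sum of the Hamming lengths of its edges. We let $\mu(A,\ell,row)$ be the least cost of a spanning forest of the rows of $A$ with at most $\ell$ trees. The quantities $\lambda(B,k,col)$ and $\mu(B,k,col)$ are defined in the same way for the columns of $B$. When $\ell$ and $k$ are clear, we abbreviate these four numbers to $\lambda_A,\mu_A,\lambda_B,\mu_B$. Thus $M_A=\mu(A,1,row)$ and $M_B=\mu(B,1,col)$, while $\mu(A,p,row)=\mu(B,r,col)=0$.

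\begin{lemma}\label{lem:mu}
For any $c_1,\dots,c_\ell\in\{0,1\}^q$, we have
$\mu_A\le 2\sum_{i=1}^p\min_{t\in[\ell]}\ham(A_{i*},c_t)$.
In particular $\mu_A\le 2p\lambda_A$, and symmetrically $\mu_B\le 2r\lambda_B$.
\end{lemma}
\begin{proof}
Assign each row to a nearest center. In each nonempty cluster, join all other rows to a row that is closest to the center. By the triangle inequality, the edge of a row is at most twice as long as the distance from that row to its center. \qed
\end{proof}

Let $T(x,y,z)$ be the deterministic worst-case time for multiplying an $x\times y$ by a $y\times z$ 0-1 matrix. By padding and splitting into blocks, we may assume that $T$ is nondecreasing, that $xy+yz+xz\le T(x,y,z)=O(xyz)$, and that doubling an argument increases $T$ by at most a constant factor. A product of two $\{-1,0,1\}$ matrices reduces to four products of 0-1 matrices.

\begin{fact}\label{f:mm}
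For every fixed $\epsilon>0$, the bounds $T(n,n,n)=O(n^{\omega+\epsilon})$ and $T(n,\lceil n^\alpha\rceil,n)=O(n^{2+\epsilon})$ hold with $(\omega,\alpha)=(2.372,\,0.32)$ \cite{VXXZ}. According to the preprints \cite{OAI,Uz}, they hold with $(\omega,\alpha)=(9/4,\,1/2)$.
\end{fact}

Below, $(\omega,\alpha)$ stands for either pair. Only the numerical values obtained from the second pair depend on the preprints.

\begin{fact}[\cite{GUV}]\label{f:exp}
Fix $\gamma>0$ and $\eta\in(0,1)$. For $2\le K\le n$, there is a bipartite graph with left side $[n]$, left degree $D=(\log n)^{O(1)}$, and $R\le D^2K^{1+\gamma}$ right vertices, in which the neighborhood $\Gamma(S)$ of every $S\subseteq[n]$ with $|S|\le K$ has size at least $(1-\eta)D|S|$. Its edges can be listed deterministically in $\tilde O(n)$ time.
\end{fact}

\begin{fact}[\cite{LV}; see also {\cite[Section 3]{BDPST}}]\label{f:lce}
Any $r$ points in $\{0,1\}^q$ can be preprocessed deterministically in $O(rq)$ time so that, for any two of them $x,y$ and any integer $t\ge1$, the value $\min\{\ham(x,y),t\}$ can be found in $O(t)$ time.
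\end{fact}

\section{A combinatorial algorithm for multiplication of 0-1 matrices}

In this section we assume that $q$ is a power of two. This can be arranged by appending zero coordinates, which changes no distance or inner product and at most doubles $q$. The \emph{dyadic intervals} are $[q]$, its two halves, their halves, and so on down to singletons. There are $2q-1$ of them. They form $\log 2q$ levels, each of which partitions $[q]$.

A \emph{row pattern} on an interval $I$ is the restriction of a row of $A$ to $I$. A \emph{column pattern} is the restriction of a column of $B$ to $I$. Let $N_A(I)$ and $N_B(I)$ be the numbers of distinct row and column patterns on $I$.

\proc{
{\bf procedure} $MMDYAD(A,B)$\par\smallskip
{\em Input:} 0-1 matrices $A$ and $B$ of sizes $p\times q$ and $q\times r$.\par\smallskip
{\em Output:} The arithmetic product $C=AB$.
\begin{enumerate}
\item For each dyadic interval $I$, from shorter to longer, name the distinct row patterns on $I$ by $1,\dots,N_A(I)$. Record the name of the pattern of each row and, if $|I|>1$, the names of the two halves of each pattern. Do the same for the column patterns.
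\item For each dyadic interval $I$, in the same order, fill in an $N_A(I)\times N_B(I)$ table $G_I$ as follows.
\begin{enumerate}
\item If $|I|=1$, let $G_I[u,v]$ be the product of the bits named $u$ and $v$.
\item If $I$ has halves $I',I''$, let $G_I[u,v]=G_{I'}[u',v']+G_{I''}[u'',v'']$, where $u',u''$ name the halves of $u$ and $v',v''$ name the halves of $v$.
\end{enumerate}
\item Set $C_{ij}=G_{[q]}[u,v]$, where $u$ names $A_{i*}$ and $v$ names $B_{*j}$.
\end{enumerate}}

\begin{lemma}\label{lem:dyad}
$MMDYAD(A,B)$ computes $AB$ in time
\[
O\Bigl(pq+qr+pr+\sum_I N_A(I)N_B(I)\Bigr),
\]
where $I$ ranges over the dyadic intervals.
\end{lemma}
\begin{proof}
By induction on $|I|$, the entry $G_I[u,v]$ is the inner product of the patterns named $u$ and $v$. This proves correctness.

Two rows agree on $I$ exactly when they have the same names on both halves of $I$. So the row patterns on $I$ can be named by radix sorting $p$ pairs of integers from $[p]$, or $p$ bits if $|I|=1$. This takes $O(p)$ time, and the columns take $O(r)$ time. Hence Step~1 takes $O(pq+qr)$ time. Step~2 spends $O(1)$ time per table entry, and Step~3 takes $O(pr)$ time. \qed
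\end{proof}

The next lemma relates the number of patterns to a forest that the procedure never sees.

\begin{lemma}\label{lem:pat}
For every $\ell\in[p]$,
\[
\sum_I\max\{0,\,N_A(I)-\ell\}\le\mu(A,\ell,row)\log 2q .
\]
The analogous inequality holds for the columns of $B$.
\end{lemma}
\begin{proof}
Fix an optimal forest with at most $\ell$ trees. Let $e(I)$ be the number of its edges whose endpoints differ somewhere in $I$. Deleting these edges leaves at most $\ell+e(I)$ components, and all rows in one component agree on $I$. Therefore $N_A(I)\le\ell+e(I)$.

The intervals of a level are disjoint, so an edge of length $d$ is counted by at most $d$ of them. Thus $\sum_I e(I)\le\mu(A,\ell,row)$ on each of the $\log 2q$ levels. \qed
\end{proof}

\begin{theorem}\label{th:comb}
Let $A$ and $B$ be 0-1 matrices of sizes $p\times q$ and $q\times r$. For all $\ell\in[p]$ and $k\in[r]$ simultaneously, $MMDYAD(A,B)$ computes $AB$ deterministically in time
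\[
O\bigl(pq+qr+pr+\ell qk+(k\mu_A+\ell\mu_B+\min\{r\mu_A,\,p\mu_B\})\log 2q\bigr).
\]
The bound remains valid with $\mu_A$ replaced by $p\lambda_A$ and $\mu_B$ replaced by $r\lambda_B$.
\end{theorem}
\begin{proof}
Put $x(I)=\max\{0,N_A(I)-\ell\}$ and $y(I)=\max\{0,N_B(I)-k\}$. Since $x(I)\le p$ and $y(I)\le r$,
\begin{align*}
\sum_I N_A(I)N_B(I)&\le\sum_I(\ell+x(I))(k+y(I))\\
&\le 2q\ell k+k\sum_I x(I)+\ell\sum_I y(I)+\min\Bigl\{r\sum_I x(I),\ p\sum_I y(I)\Bigr\}.
\end{align*}
Now apply Lemmata~\ref{lem:dyad} and~\ref{lem:pat}. The last claim follows from Lemma~\ref{lem:mu}. \qed
\end{proof}

The choices $(\ell,k)=(1,r)$ and $(\ell,k)=(p,1)$ give a deterministic form of the spanning tree bound.

\begin{corollary}\label{cor:tree}
$MMDYAD(A,B)$ runs in $O(pq+qr+pr+\min\{rM_A,\,pM_B\}\log 2q)$ time.
\end{corollary}

Theorem~\ref{th:comb} also covers two extensions discussed in \cite{JKLP}. By Lemma~\ref{lem:mu}, $\mu_A$ is at most twice the optimal $\ell$-median cost. Moreover, $z$ outliers can be made one-vertex trees, which merely replaces $\ell$ by $\ell+z$.

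\begin{remark}
The theorem holds as well for the extended Hamming distance of \cite{GL}. This distance counts the maximal runs of positions on which one vector is all zeros and the other is all ones. Root each tree of an optimal forest. Consider a pattern on $I$ that is not constant and is not the pattern of a root, and take a row of least depth having it. This row differs from its parent in $I$, so $I$ meets a run of the edge between them. As the pattern is not constant, $I$ is not contained in the run, and hence it contains one of its end positions. Distinct patterns give distinct edges, and each run is charged by at most two intervals per level. So Lemma~\ref{lem:pat} holds with $\ell+2$ on the left and an extra factor $2$ on the right, and the proof of the theorem goes through.
\end{remark}

We next show that each term of the bound is needed by combinatorial algorithms, unless the conjecture from the introduction fails.

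\begin{theorem}\label{th:opt}
Fix $a,b,c,d\in[0,1]$, put $\ell=\lceil n^a\rceil$ and $k=\lceil n^b\rceil$, and let
\[
\tau=\max\{1+a+b,\ 1+b+c,\ 1+a+d,\ 2+\min\{c,d\}\}.
\]
Pairs of $n\times n$ 0-1 matrices with $\lambda_A\le n^c$ and $\lambda_B\le n^d$ are multiplied by $MMDYAD$ in $O(n^\tau\log n)$ time. If $\tau>2$ and some algorithm multiplies all such pairs in $O(n^{\tau-\delta})$ time, where $0<\delta\le\tau-2$, then arbitrary $n\times n$ 0-1 matrices can be multiplied in $O(n^{3-\delta})$ time. The reduction only splits, pads, and adds matrices.
\end{theorem}
\begin{proof}
The upper bound is Theorem~\ref{th:comb}. For the second claim, consider the four shapes $(x,y,z)$
\[
(\ell,n,k),\qquad(n,\lfloor n^c\rfloor,k),\qquad(\ell,\lfloor n^d\rfloor,n),\qquad(n,\lfloor n^{\min\{c,d\}}\rfloor,n),
\]
and choose one with $xyz=\Theta(n^\tau)$. Let $X$ and $Y$ be any 0-1 matrices of sizes $x\times y$ and $y\times z$. Extend $X$ to an $n\times n$ matrix $A$ by zero columns and then by copies of its first row. Extend $Y$ to $B$ by zero rows and then by copies of its first column. Then $XY$ is the upper left block of $AB$.

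Each shape satisfies $x\le\ell$ or $y\le n^c$. In the first case $\lambda_A=0$. In the second case all rows of $A$ are within distance $n^c$ of the zero vector. Likewise each shape satisfies $z\le k$ or $y\le n^d$, so $\lambda_B\le n^d$. Hence $XY$ can be computed in $O(n^{\tau-\delta})$ time, including the padding. An arbitrary $n\times n$ product splits into $O(n^3/(xyz))=O(n^{3-\tau})$ products of the chosen shape. \qed
\end{proof}

For $\tau=2$, the exponent is optimal because the output has $n^2$ entries.

\section{Multiplication via spanning forests and sparse products}

In this section we use fast rectangular multiplication to go below the bound of Theorem~\ref{th:opt}. The matrices have size $n\times n$ with $n\ge2$. We put $L=\lceil\log n\rceil$ and fix $\epsilon>0$.

We first need a deterministic way to distinguish close pairs from distant ones. Its cost depends on the number of points and the distance threshold only through their product.

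\begin{lemma}\label{lem:gap}
Let $Q$ be a set of $m\le n$ points in $\{0,1\}^n$, and let $s\in[n]$ and $t\ge1$ be integers with $mt\le 8ns$. In deterministic time $O(n^\epsilon T(n,s,n))$, one can construct a graph on $Q$ that contains every pair at distance less than $t$ and no pair at distance $2Lt$ or more.
\end{lemma}
\begin{proof}
Put $K=2Lt$. If $K>n$, return the complete graph. Otherwise take the expander of Fact~\ref{f:exp} with this $K$, $\eta=1/2$, and $\gamma=\epsilon/2$. Note that $RL=\tilde O(tn^\gamma)$.

For each right vertex $w$, restrict the points of $Q$ to the coordinates adjacent to $w$. Radix sort these restrictions and give the distinct ones distinct $L$-bit names. Let $\phi(x)\in\{0,1\}^{RL}$ be the concatenation of the $R$ names received by $x$. All these vectors are computed in $\tilde O(n)+O(m(nD+RL))=\tilde O(n^{2+\gamma})$ time.

Let $S$ be the set of coordinates on which $x$ and $y$ differ. Their names at $w$ differ exactly when $w\in\Gamma(S)$. Therefore
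\[
|\Gamma(S)|\le\ham(\phi(x),\phi(y))\le L\,|\Gamma(S)|.
\]
If $|S|<t$, the right-hand side is less than $LDt$. If $|S|\ge K$, expansion of a $K$-element subset of $S$ gives $|\Gamma(S)|\ge DK/2=LDt$. So we return the graph of pairs with $\ham(\phi(x),\phi(y))<LDt$.

These distances follow from the numbers of ones in the vectors $\phi(x)$ and their pairwise inner products, that is, from one $m\times RL$ by $RL\times m$ product. Write it as a sum of $g=\lceil RL/s\rceil$ products of inner dimension at most $s$. A single $n\times s$ by $s\times n$ product evaluates $\lfloor n/m\rfloor\ge n/(2m)$ of them: stack their left factors, place their right factors side by side, and read the diagonal blocks. Since $mt\le8ns$, the number of such large products is at most
\[
1+\frac{2mg}{n}\le 3+\frac{2mRL}{ns}=\tilde O(n^\gamma).
\]
The time bound follows, as $T(n,s,n)\ge n^2$. \qed
\end{proof}

\begin{lemma}\label{lem:forest}
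Given $A$ and $\ell,s\in[n]$ with $\mu_A\le ns$, a spanning forest of the rows of $A$ with at most $2\ell$ trees and cost $O(\mu_A\log^2n)$ can be constructed deterministically in $O(n^\epsilon T(n,s,n))$ time.
\end{lemma}
\begin{proof}
Sort the rows in $O(n^2)$ time. Let $Q_0$ contain one copy of each distinct row, and attach the other copies to it at no cost. For $j=0,1,\dots$, as long as $|Q_j|>2\ell$, perform the following round.
\begin{enumerate}
\item Construct the graph of Lemma~\ref{lem:gap} on $Q_j$ with $t=2^{j+1}$.
\item Let $Q_{j+1}$ be a maximal independent set of this graph, found greedily.
\item Attach each point of $Q_j\setminus Q_{j+1}$ to a neighbor in $Q_{j+1}$.
\end{enumerate}
The points of the last set are the roots of the forest.

By construction, the points of $Q_j$ are pairwise at distance at least $2^j$. A round is therefore performed only if $2^j\le n$, so there are at most $L+1$ rounds.

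We claim that $|Q_j|\,2^j\le4\mu_A$ in every round. Consider a tree of an optimal forest that contains $m'\ge1$ points of $Q_j$. A walk using each of its edges twice visits all these points, so twice the cost of the tree is at least $(m'-1)2^j$. Summing over at most $\ell$ trees gives
\[
2\mu_A\ge(|Q_j|-\ell)\,2^j\ge|Q_j|\,2^{j-1},
\]
which proves the claim.

Consequently $|Q_j|\,t\le8\mu_A\le8ns$, as Lemma~\ref{lem:gap} requires. The edges added in one round have total length at most $|Q_j|\cdot2Lt\le16L\mu_A$. This gives the bound on the cost. The time bound follows by using Lemma~\ref{lem:gap} with $\epsilon/2$ in each round. \qed
\end{proof}

\proc{
{\bf procedure} $MMFOREST(A,B,\ell,k,s)$\par\smallskip
{\em Input:} Two $n\times n$ 0-1 matrices $A,B$ and integers $\ell,k,s\in[n]$.\par\smallskip
{\em Output:} The arithmetic product $AB$.
\begin{enumerate}
\item Use the construction of Lemma~\ref{lem:forest} to find rooted forests on the rows of $A$ and on the columns of $B$, with at most $2\ell$ and $2k$ trees.
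\item Form $\hat A$ from $A$ by replacing each non-root row by its difference from its parent row in $A$. Form $\hat B$ from the columns of $B$ in the same way. Let $A'$ and $E$ consist of the root and non-root rows of $\hat A$. Let $B'$ and $F$ consist of the root and non-root columns of $\hat B$.
\item Compute the four blocks $A'B'$, $EB'$, $A'F$, and $EF$ of $\hat A\hat B$.
\item Going from the roots down, add to each non-root row of the result the already updated row of its parent. Then do the same for the columns, and output the matrix obtained.
\end{enumerate}}

\begin{theorem}\label{th:fast}
Fix $\epsilon>0$. Let $A$ and $B$ be $n\times n$ 0-1 matrices, and let $\ell,k,s\in[n]$ satisfy $\mu_A,\mu_B\le ns$. Then $AB$ can be computed deterministically in time
\[
O\bigl(n^\epsilon\,(T(n,s,n)+T(\ell,n,k)+k\mu_A+\ell\mu_B+\mu_A\mu_B/s)\bigr).
\]
\end{theorem}
\begin{proof}
We run $MMFOREST(A,B,\ell,k,s)$. A non-root row of $A$ is the sum of its row in $\hat A$ and its parent row in $A$. By induction on depth, the row operations in Step~4 turn $\hat A\hat B$ into $A\hat B$. In the same way, the column operations turn $A\hat B$ into $AB$.

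Step~1 takes $O(n^\epsilon T(n,s,n))$ time, and Steps~2 and~4 take $O(n^2)$ time. The matrices $E$ and $F$ have entries in $\{-1,0,1\}$. Their numbers of nonzero entries are the costs of the two forests, say $m_A=O(\mu_A\log^2n)$ and $m_B=O(\mu_B\log^2n)$.

In Step~3, the block $A'B'$ takes $O(T(\ell,n,k))$ time. By going through the nonzero entries of $E$ and $F$, we obtain $EB'$ and $A'F$ in $O(n^2+km_A+\ell m_B)$ time.

For $EF$ we follow \cite{YZ}. Let $e_h$ and $f_h$ be the numbers of nonzero entries in column $h$ of $E$ and in row $h$ of $F$. At most $s$ indices $h$ have $e_h>m_A/s$, and their joint contribution is computed in $O(T(n,s,n))$ time. For every other $h$, we multiply all $e_hf_h$ pairs of nonzero entries directly. There are at most $(m_A/s)\sum_hf_h=m_Am_B/s$ such pairs in total. \qed
\end{proof}

The output of the procedure is correct for all $\ell,k,s$; the hypothesis only affects the running time. So the parameters need not be known. We can interleave the runs for all triples of powers of two, capped at $n$, and stop when the first one ends. The extra factor $O(\log^3n)$ is absorbed by adjusting $\epsilon$.

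\begin{corollary}\label{cor:quad}
Fix $\epsilon>0$. If $\ell,k\le n^{\min\{1-\alpha/2,\ 1/(\omega-1)\}}$ and $\mu_A,\mu_B\le2n^{1+\alpha/2}$, then $AB$ can be computed deterministically in $O(n^{2+\epsilon})$ time. The second condition holds whenever $\lambda_A,\lambda_B\le n^{\alpha/2}$.
\end{corollary}
\begin{proof}
Take $s=\min\{n,\lceil2n^\alpha\rceil\}$. Then $\mu_A,\mu_B\le ns$, and the terms $k\mu_A$, $\ell\mu_B$, and $\mu_A\mu_B/s$ are $O(n^2)$. With $m=\max\{\ell,k\}$, splitting into square blocks gives $T(\ell,n,k)=O(nm^{\omega-1+\epsilon/2})=O(n^{2+\epsilon/2})$. Also $T(n,s,n)=O(n^{2+\epsilon/2})$. Now apply Theorem~\ref{th:fast} with $\epsilon/2$. The last claim follows from Lemma~\ref{lem:mu}. \qed
\end{proof}

The two pairs in Fact~\ref{f:mm} give the thresholds stated in the introduction. For spanning trees, the hypothesis on $s$ can be dropped.

\begin{corollary}\label{cor:mst}
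Fix $\epsilon>0$. For every $s\in[n]$, the product $AB$ can be computed deterministically in $O(n^\epsilon(T(n,s,n)+M_AM_B/s))$ time. In particular, $O(n^{2+\epsilon})$ time suffices if $M_AM_B\le n^{2+\alpha}$.
\end{corollary}
\begin{proof}
Interleave $MMFOREST(A,B,1,1,s)$ with $MMDYAD(A,B)$. If $M_A,M_B\le ns$, the first procedure meets the bound by Theorem~\ref{th:fast}, since $M_A,M_B\le n^2$. Otherwise $n\min\{M_A,M_B\}\le M_AM_B/s$, and the second one meets it by Corollary~\ref{cor:tree}. For the last claim, take $s=\lceil n^\alpha\rceil$. \qed
\end{proof}

\section{Single-entry queries and an approximate product}

The deterministic preprocessing in \cite{JKLP} has two expensive steps: clustering the columns of $B$, and multiplying $A$ by the centers. The second step can be done by $MMDYAD$. The following lemma speeds up the first.

\begin{lemma}\label{lem:center}
Given a $q\times r$ 0-1 matrix $B$ and $k\in[r]$, one can deterministically choose at most $k$ of its columns as centers, and assign every column to a center within distance $2\lambda_B$, in $O(rq+rk(\lambda_B+1))$ time.
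\end{lemma}
\begin{proof}
Preprocess the columns by Fact~\ref{f:lce}. For $t=1,2,4,\dots$, run Gonzalez's algorithm \cite{Gon} with the distance $d_t=\min\{\ham,t\}$. That is, start from any column and, $k-1$ times, add a column farthest from the current centers, maintaining a nearest center for every column. One run takes $O(rkt)$ time.

Let $\rho$ be the largest $d_t$-distance from a column to its center at the end of a run. If $\rho>0$, the $k$ centers and a farthest column are pairwise at Hamming distance at least $\rho$. Two of these $k+1$ columns lie in the same optimal ball. Thus $\rho\le2\lambda_B$ in every run.

We stop at the first $t$ with $\rho<t$. Then the $d_t$-distances to the assigned centers are true Hamming distances. This happens as soon as $t>2\lambda_B$, if not earlier, so the values of $t$ sum to $O(\lambda_B+1)$. \qed
\end{proof}

\begin{theorem}\label{th:query}
Let $A$ and $B$ be 0-1 matrices of sizes $p\times q$ and $q\times r$, and let $k\in[r]$ be given. There is a deterministic preprocessing whose running time is
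\[
O\bigl(pq+qr+rk(\lambda_B+1)+k(p+\ell q+\mu_A\log2q)\bigr)
\]
for every $\ell\in[p]$. After it, any entry of $AB$ can be approximated within $2\lambda_B$ in $O(1)$ time and computed exactly in $O(\lambda_B+1)$ time. The symmetric statement, with the roles of $A$ and $B$ exchanged, also holds.
\end{theorem}
\begin{proof}
Cluster the columns of $B$ by Lemma~\ref{lem:center}, and let $B'$ be the matrix of centers. In $O(qr)$ time, list for each column the at most $2\lambda_B$ coordinates on which it differs from its center. Compute $AB'$ by $MMDYAD$. Since $N_{B'}(I)\le k$, Lemmata~\ref{lem:dyad} and~\ref{lem:pat} bound the time for this by $O(pq+qk+pk+k(\ell q+\mu_A\log2q))$.

Queries are answered as in \cite{JKLP}. If column $j$ is assigned to center $j'$, then
\[
(AB)_{ij}=(AB')_{ij'}+\sum_hA_{ih}(B_{hj}-B'_{hj'}),
\]
where $h$ ranges over the list of column $j$. The first term is the approximation. The sum has at most $2\lambda_B$ terms, each of absolute value at most $1$. The symmetric statement follows by transposition. \qed
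\end{proof}

For $\ell=p$, the preprocessing time is $O(rqk+pqk)$. Querying all entries then gives the time $O(rqk+pqk+pr(\lambda_B+1))$ for the exact product. Thus, together with its symmetric version, Theorem~\ref{th:query} implies the deterministic time bounds of \cite{JKLP} without any logarithmic loss.

Finally, we reduce the additive error to an arbitrarily small constant fraction of the larger radius. Randomized sketches such as that of \cite{Sar} can also achieve this once the centers are subtracted. The point here is to do it deterministically.

\begin{theorem}\label{th:app}
Fix $\epsilon,\delta\in(0,1)$. Let $A$ and $B$ be $n\times n$ 0-1 matrices, let $\ell,k\in[n]$ be given, and suppose that $\lambda=\max\{\lambda_A,\lambda_B\}\ge1$. All entries of $AB$ can be approximated within $\delta\lambda$ deterministically in time
\[
O\bigl(n^\epsilon T(n,\lambda,n)+T(\ell,n,k)+n(\ell+k)\lambda\bigr).
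\]
In particular, $O(n^{2+\epsilon})$ time suffices if $\ell,k\le\sqrt n$ and $\lambda\le n^\alpha$.
\end{theorem}
\begin{proof}
Cluster the rows of $A$ and the columns of $B$ by Lemma~\ref{lem:center}. The larger of the two radii found, $\rho$, satisfies $\lambda\le\rho\le2\lambda$. Write $A=\tilde A+E$ and $B=\tilde B+F$, where $\tilde A$ and $\tilde B$ have each row and column, respectively, replaced by its center. Each row of $E$ and each column of $F$ has at most $\rho$ nonzero entries, all equal to $\pm1$.

The matrix $\tilde A$ has at most $\ell$ distinct rows, and $\tilde B$ has at most $k$ distinct columns. Hence $\tilde A\tilde B+E\tilde B+\tilde AF$ can be computed exactly in $O(n^2+T(\ell,n,k)+n(\ell+k)\lambda)$ time. It remains to approximate $EF$.

Take the expander of Fact~\ref{f:exp} with $K=\min\{2\rho,n\}$, $\eta=\delta/12$, and $\gamma=\epsilon/2$. For $u\in\{-1,0,1\}^n$, define $\psi(u)\in\{-1,0,1\}^R$ as follows. Its coordinate $w$ equals $u_h$ for the least neighbor $h$ of $w$ with $u_h\ne0$, and equals $0$ if there is no such neighbor. For a row $u$ of $E$ and a column $v$ of $F$, we estimate $\langle u,v\rangle$ by $\langle\psi(u),\psi(v)\rangle/D$.

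Let $S$ be the union of the supports of $u$ and $v$, so that $|S|\le K$. Let $R_1$ be the number of right vertices receiving exactly one edge from $S$, and $R_2$ the number receiving at least two. We have
\[
R_1+R_2\ge(1-\eta)D|S|\qquad\text{and}\qquad R_1+2R_2\le D|S|.
\]
It follows that $R_2\le\eta D|S|$ and $D|S|-R_1\le2\eta D|S|$.

Now $D\langle u,v\rangle$ is the sum of $u_hv_h$ over all $D|S|$ edges $(h,w)$ with $h\in S$. A right vertex whose only edge from $S$ comes from $h$ contributes exactly $u_hv_h$ to $\langle\psi(u),\psi(v)\rangle$, and a vertex with no edge from $S$ contributes $0$. All the remaining terms in both sums have absolute value at most $1$. Therefore
\[
|\langle\psi(u),\psi(v)\rangle-D\langle u,v\rangle|\le R_2+(D|S|-R_1)\le3\eta D|S|.
\]
So the error of the estimate is at most $3\eta\cdot4\lambda=\delta\lambda$.

Since $R=\tilde O(\lambda n^\gamma)$, the $2n$ vectors $\psi(\cdot)$ are found in $\tilde O(n^{2+\gamma})$ time. All the estimates come from one $n\times R$ by $R\times n$ product, which takes $O(n^\epsilon T(n,\lambda,n))$ time. The last claim follows from Fact~\ref{f:mm}, using $\epsilon/2$ in place of $\epsilon$ and $\alpha\le1/2$. \qed
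\end{proof}

\section{Potential extensions}

Step~3 of $MMFOREST$ can use any algorithm for sparse matrices, so progress on that problem carries over directly. Conversely, a 0-1 matrix with $m$ ones has a spanning tree of cost at most $2m$, by Lemma~\ref{lem:mu} with the zero vector as center. A polynomial improvement of Corollary~\ref{cor:mst} would therefore also improve the bound of \cite{YZ} for sparse 0-1 matrices. We do not claim that this bound is optimal.

The algorithms of Section~4 and Theorem~\ref{th:app} rely on algebraic multiplication and on expanders, and they are unlikely to be practical. In contrast, $MMDYAD$ uses only radix sorting, table look-ups, and additions. Its running time can be predicted from the counts obtained in Step~1, before any table is filled. It would be interesting to test it on real data, and to determine whether the factor $\log2q$ in Theorem~\ref{th:comb} can be removed.

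\begin{thebibliography}{99}

\bibitem{AV} A. Abboud and V. Vassilevska Williams. Popular conjectures imply strong lower bounds for dynamic problems. In \emph{Proc. FOCS 2014}, pp. 434--443.

\bibitem{ABM} E. Anand, J. van den Brand, and R. McCarty. The structural complexity of matrix-vector multiplication. arXiv:2502.21240, 2025.

\bibitem{ADKF} V.L. Arlazarov, E.A. Dinic, M.A. Kronrod, and I.A. Faradzev. On economical construction of the transitive closure of a directed graph. \emph{Soviet Math. Doklady}, 11:1209--1210, 1970.

\bibitem{AC} A.N. Arslan and A. Chidri. A clustering-based matrix multiplication algorithm. In \emph{Proc. CSC 2011}, pp. 303--307.

\bibitem{BGIKS} R. Berinde, A.C. Gilbert, P. Indyk, H. Karloff, and M.J. Strauss. Combining geometry and combinatorics: a unified approach to sparse signal recovery. In \emph{Proc. Allerton Conference}, 2008.

\bibitem{BL} A. Bj\"orklund and A. Lingas. Fast Boolean matrix multiplication for highly clustered data. In \emph{Proc. WADS 2001}, pp. 258--263.

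\bibitem{BDPST} \'E. Bonnet, J. Duron, M. Pilipczuk, M. Soko{\l}owski, and S. Toru\'nczyk. Time-optimal APSP and matrix multiplication in classes of linear neighborhood complexity. arXiv:2608.25212, 2026.

\bibitem{FMG} P. Ferragina, G. Manzini, T. Gagie, D. K\"oppl, G. Navarro, M. Striani, and F. Tosoni. Improving matrix-vector multiplication via lossless grammar-compressed matrices. \emph{Proc. VLDB Endowment}, 15(10), 2022.

\bibitem{FJLL} P. Floderus, J. Jansson, C. Levcopoulos, A. Lingas, and D. Sledneu. 3D rectangulations and geometric matrix multiplication. \emph{Algorithmica}, 80(1):136--154, 2018.

\bibitem{GL} L. G\k{a}sieniec and A. Lingas. An improved bound on Boolean matrix multiplication for highly clustered data. In \emph{Proc. WADS 2003}, pp. 329--339.

\bibitem{Gon} T. Gonzalez. Clustering to minimize the maximum intercluster distance. \emph{Theoretical Computer Science}, 38:293--306, 1985.

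\bibitem{GUV} V. Guruswami, C. Umans, and S. Vadhan. Unbalanced expanders and randomness extractors from Parvaresh--Vardy codes. \emph{Journal of the ACM}, 56(4), Article 20, 2009.

\bibitem{Ind} P. Indyk. Dimensionality reduction techniques for proximity problems. In \emph{Proc. SODA 2000}, pp. 371--378.

\bibitem{JKLP} J. Jansson, M. Kowaluk, A. Lingas, and M. Persson. Multiplication of 0-1 matrices via clustering. arXiv:2503.19631. Preliminary version in \emph{Proc. IJTCS-FAW 2025}, LNCS 15828, pp. 92--102.

\bibitem{KMR} R.M. Karp, R.E. Miller, and A.L. Rosenberg. Rapid identification of repeated patterns in strings, trees and arrays. In \emph{Proc. STOC 1972}, pp. 125--136.

\bibitem{KLP} M. Kowaluk, A. Lingas, and M. Persson. Approximate all-pairs Hamming distances and 0-1 matrix multiplication. arXiv:2504.14723, 2025.

\bibitem{KLO} L. Kozma, J. Lee, and M. Opler. Fast and simple multiplication of bounded twin-width matrices. arXiv:2602.20023, 2026.

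\bibitem{LV} G.M. Landau and U. Vishkin. Fast string matching with $k$ differences. \emph{Journal of Computer and System Sciences}, 37(1):63--78, 1988.

\bibitem{OAI} OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math, October 2026.

\bibitem{Sar} T. Sarl\'os. Improved approximation algorithms for large matrices via random projections. In \emph{Proc. FOCS 2006}, pp. 143--152.

\bibitem{Uz} P. Uzna\'nski. Rectangular matrix multiplication from polynomial products. arXiv:2610.10494, 2026.

\bibitem{VXXZ} V. Vassilevska Williams, Y. Xu, Z. Xu, and R. Zhou. New bounds for matrix multiplication: from alpha to omega. In \emph{Proc. SODA 2024}, pp. 3792--3835.

\bibitem{YZ} R. Yuster and U. Zwick. Fast sparse matrix multiplication. \emph{ACM Transactions on Algorithms}, 1(1):2--13, 2005.

\end{thebibliography}

\end{document}
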